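# Directed cycle cover with almost short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Immorlica, Mahdian and Mirrokni showed that a greedy algorithm covers a graph with unit lengths by cycles of at most $k$ edges within a factor $O(\ln k)$ of the optimal total length, and that the problem is APX-hard. We prove that in directed graphs the greedy algorithm is asymptotically optimal, even against algorithms that may use cycles of $\alpha k$ arcs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm achieves a factor $(1-\epsilon)\ln k$ in polynomial time, for any constants $\alpha\ge1$ and $\epsilon>0$. This holds on $n$-vertex instances with $k\ge n^{\Omega(1/\alpha^2)}$, so the best factor is $\Theta(\log n)$ for every fixed $\alpha$. Unless NP has randomized quasi-polynomial algorithms, even $\alpha=(\ln n)^\kappa$ with fixed $\kappa<1$ allows no constant factor, whereas $\alpha=O(\epsilon^{-2}\log n)$ allows $1+\epsilon$. The lower bounds hold unconditionally as integrality gaps, and the hardness carries over to length-constrained lane covering with asymmetric lengths.

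## 1 Introduction

A cycle cover of a directed graph is a collection of directed cycles that together contain every arc. If the cycles are unrestricted, finding a cover of minimum total length is essentially the directed Chinese postman problem, and one minimum cost flow computation solves it.

Applications often require short cycles. A truck must bring its driver home, and a backup route in an optical network should have few links. Immorlica, Mahdian and Mirrokni [15] analyzed a greedy algorithm for several problems of this kind. For the *bounded cycle cover problem* with unit lengths and at most $k$ edges per cycle, they obtained a factor $O(\ln k)$. Their algorithm applies to directed graphs, and the standard set cover analysis [5] bounds its factor by $1+\ln k$. For *length-constrained lane covering*, where arcs are directed but lengths are symmetric, they obtained $1+\ln2$. Their hardness result for these problems is APX-hardness.

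One may hope to improve the logarithmic factor by relaxing the bound on the cycles, since the problem becomes easy when the bound is removed. We call an algorithm an $(\alpha,\rho)$-approximation if it uses cycles of at most $\alpha k$ arcs and pays at most $\rho$ times the optimum for cycles of at most $k$ arcs. We call $\alpha$ the *stretch*.

In this paper, we show that constant stretch does not help in directed graphs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(\alpha,(1-\epsilon)\ln k)$-approximation for constants $\alpha$ and $\epsilon$, even when $k$ is polynomially large in the number $n$ of vertices. Unless NP has randomized quasi-polynomial algorithms, stretch $(\ln n)^\kappa$ with fixed $\kappa<1$ still forces a factor that is a positive power of $\ln n$. This range of $\kappa$ is best possible, because logarithmic stretch gives a factor $1+\epsilon$. We also deduce that the factor $1+\ln2$ for length-constrained lane covering cannot be extended to asymmetric lengths. Our lower bounds say nothing about undirected graphs or symmetric lengths.

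The difficulty is to control unintended cycles. We want the sets of a set cover instance to be long cycles that cross each other at almost every step. A walk can change cycles at each crossing, and it has $\alpha$ laps in which to return to its start. The tight example of [15] excludes unintended cycles by large girth, which takes exponentially many vertices in $k$. We instead let each vertex store a few counters. A walk adds a vector to the counters at every crossing and subtracts one vector per lap. We choose the vectors so that any $O(\alpha)$ of them lie on a small face of the cone they generate. A short closed walk can then add only vectors from such a face, which confines it to a few intended cycles.

**Related Works.** The bounded cycle cover problem was introduced by Hochbaum and Olinick [14]. We know of no published hardness for its directed version beyond the APX-hardness of [15]. Feige [9] proved the threshold $\ln n$ for set cover, and Moshkovitz [18] and Dinur and Steurer [7] based it on $\mathrm P\ne\mathrm{NP}$. The closest results on restricted set systems are the logarithmic hardness of Kumar, Arya and Ramesh [17] for sets with pairwise intersections of size at most one, and the hardness of Cohen-Addad, Karthik and Lee [6] for maximum coverage with large girth and sets of constant size. Guruswami and Lee [12] control unintended cycles of constant size in packing and transversal problems.

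Using vectors to exclude unintended directed paths is an established technique; see Hesse [13], Chuzhoy et al. [3], and Chuzhoy and Khanna [4]. Our alternation between two coordinates resembles Hesse's. Our counters form a voltage graph [11]. The vectors come from cyclic polytopes [10], whose faces are used similarly in sparse recovery [8], and from Bloom filters [2] viewed as list-disjunct matrices [16]. What we add is control of closed walks that make several laps, in a graph all of whose arcs must be covered.

**Structure of the Paper.** Section 2 defines the problem. Section 3 gives the construction, and Section 4 analyzes it and proves hardness. Section 5 gives the algorithm with logarithmic stretch. Section 6 treats lane covering and integrality gaps.

## 2 Problem statement

An instance of the *directed bounded cycle cover problem* is a digraph $G$ on $n$ vertices and an integer $k$, such that every arc lies on a directed cycle of at most $k$ arcs. Every arc has length one. We write $\mathrm{OPT}_k$ for the minimum total length of a cover of all arcs by such cycles. A closed walk splits into simple cycles of the same total length, so we freely allow closed walks in covers.

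An $(\alpha,\rho)$-*approximation* is a polynomial-time algorithm that returns a cover by cycles of length at most $\alpha k$ with total length at most $\rho\,\mathrm{OPT}_k$. It may be randomized, with success probability at least $2/3$.

With one variable for each cycle of length at most $k$, the set cover relaxation is

$$\mathrm{LP}_k=\min\Big\{\sum_C |C|\,x_C\ :\ \sum_{C\ni e}x_C\ge1\text{ for every arc }e,\ \ x\ge0\Big\}.\tag{2.1}$$

We reduce from the following form of set cover. Fix $\delta\le1/22$ with $1/\delta$ an integer. A *system* $(p,r,\mathcal D)$ consists of integers $1/\delta\le r\le p$ and a distribution $\mathcal D$ on subsets of $[p]=\{1,\dots,p\}$. It is *easy* if some set of $r$ elements meets every set in the support of $\mathcal D$. It is *hard* if, for every $1\le g\le(11/\delta)\ln p$ and every $J\subseteq[p]$ with $|J|\le gr$,

$$\Pr_{X\sim\mathcal D}[X\cap J=\emptyset]\ \ge\ \frac\delta4\,e^{-(1+3\delta)g}.\tag{2.2}$$

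LEMMA 2.1. *For every fixed $\delta$, it is NP-hard to distinguish easy systems from hard systems, where $p$ is given in unary and $\mathcal D$ by a polynomial-time sampler. We may assume that $p$ exceeds any fixed constant.*

This is a version of the known set cover reductions [7, 9, 18]. We prove it in the Appendix.

## 3 The construction

Fix a system $(p,r,\mathcal D)$ with $p$ sufficiently large in terms of $\delta$, and an integer $1\le\beta\le p$. The parameter $\beta$ bounds the number of laps. Let $q$ be a prime with $p^{10/\delta}\le q\le2p^{10/\delta}$, and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Set

$$R=(p+1)q,\qquad K=4R/\delta,\qquad k=K+4R=(1+\delta)K.$$

Then $q\le k\le q^{1+\delta}$.

### 3.1 Selective maps

A map $\varphi:\{0,\dots,q-1\}\to\{0,\dots,\Phi\}^D$ is *selective* if, for every set $\Lambda$ of at most $\beta$ arguments, there is a linear functional $f$ on $\mathbb R^D$ such that:

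- $f(\varphi(u))\ge0$ for all $u$;
- the set $\Lambda^*=\{u:f(\varphi(u))=0\}$ contains $\Lambda$ and has at most $2\beta$ elements.

LEMMA 3.1. *(a) There is an explicit selective map with $D=2\beta+1$ and $\Phi=q^{2\beta}$. (b) There is a random map with $D=6\beta\lceil\log_2q\rceil$ and $\Phi=1$ that is selective with probability at least $1-2/q$.*

*Proof.* For (a), let $\varphi(u)=(1,u,\dots,u^{2\beta})$, computed over the integers. Choose $f$ so that $f(\varphi(u))=\prod_{\lambda\in\Lambda}(u-\lambda)^2$.

For (b), split the coordinates into $3\lceil\log_2q\rceil$ blocks of size $2\beta$. Independently for each $u$ and each block, put a single 1 in a random position. Let $f$ be the sum of the coordinates that vanish on all of $\varphi(\Lambda)$. Given $\varphi$ on $\Lambda$, the elements outside $\Lambda$ belong to $\Lambda^*$ independently, each with probability at most $q^{-3}$. The probability that some $\Lambda$ acquires $\beta$ further elements is therefore at most $(q+1)^\beta q^\beta q^{-3\beta}\le2/q$. $\square$

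### 3.2 Lines

A *point* is a pair $(t,y)$ with $t\in\mathbb Z_q$ and $y\in\mathbb Z_q^2$. We call $t$ its *column*. Let $d_t=(0,t)$ for odd $t$ and $d_t=(t,0)$ for even $t$.

For $a\in\{0,\dots,p\}$ and $x\in\mathbb Z_q^2$, the *line* $(a,x)$ consists of the $q$ points $(t,x+ad_t)$. We call $a$ its *type*. Every point lies on exactly one line of each type. Two distinct lines share at most one point, because $q$ is prime and the vectors $d_t$ are distinct.

Using a map $\varphi$ from Lemma 3.1, assign to every point a vector in $\mathbb Z^{3D}$:

$$\nu(t,y)=\begin{cases}(\varphi(y_1),\,0,\,0)&t\text{ odd},\\ (0,\,\varphi(y_2),\,0)&t\text{ even},\ t\ne0,\\ -\frac{q-1}2\,(\varphi(y_1),\,\varphi(y_2),\,0)&t=0.\end{cases}$$

On the line $(a,x)$ we have $y_1=x_1$ in odd columns, $y_2=x_2$ in even columns, and $y=x$ in column 0. Hence the vectors along every line sum to zero. We also put $\psi_t=(0,0,\varphi(t))$.

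The counters take values in $\Gamma=\mathbb Z_M^{3D}$, where $M=\beta KR\Phi+1$. We call the elements of $\Gamma$ *sheets*.

### 3.3 The digraph

The digraph $G$ has three kinds of parts.

*Gates.* For every point $(t,y)$ and sheet $\gamma$ there is a gate $z=(t,y,\gamma)$. It is entered in sheet $\gamma$ and left in sheet $\gamma+\nu(t,y)$. Distinct gates are vertex-disjoint. A gate in column 0 is a directed path of $K$ arcs. Every other gate consists of two disjoint arcs, its *main arc* and its *bypass*, and receives an independent random *label* $X_z\sim\mathcal D$. The number of labeled gates is

$$Z=(q-1)q^2|\Gamma|.$$

*Connectors.* Let $(t,y)$ and $(t+1,y')$ be consecutive points of a line of type $a$, with columns taken modulo $q$. For every $\gamma$, add an arc from the gate $(t,y,\gamma)$ to the gate $(t+1,y',\gamma+\nu(t,y))$. This is a connector of type $a$ in *region* $t$ and sheet $\gamma+\nu(t,y)$.

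Connectors enter a gate of column 0 at its first vertex and leave from its last vertex. At a labeled gate $z$, connectors of type $a\in X_z$ enter the tail and leave the head of the main arc. Connectors of all other types, including type 0, attach to the bypass in the same way.

Following the connectors of one line brings us back to the starting sheet after $q$ gates. We call the resulting cycle a *tour*. It has $K+2q-1\le k$ arcs. There are $q^2|\Gamma|$ tours of each type, and each gate is visited by exactly one tour of each type.

*Hubs and returns.* The connectors of unused types must also be covered. For every region $t$ and sheet $\gamma$, add two *hub* vertices $h^+_{t,\gamma}$ and $h^-_{t,\gamma}$. For each connector $uv$ in this region and sheet, add the arcs $h^+_{t,\gamma}u$ and $vh^-_{t,\gamma}$ if they are not already present. From $h^-_{t,\gamma}$ add

- a *short return*, which is one arc to $h^+_{t,\gamma+\psi_t}$;
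- a *long return*, which is a new path of $K$ arcs to $h^+_{t,\gamma-(R-1)\psi_t}$.

Counting vertices gives $|\Gamma|\le n\le q^5|\Gamma|$. Since $M\le q^4\Phi$, there is an absolute constant $C_0$ with

$$\ln n\le\ln(q^5|\Gamma|)\le\begin{cases}C_0\,\beta^2\ln q&\text{for map (a)},\\ C_0\,\beta\ln^2q&\text{for map (b)}.\end{cases}\tag{3.3}$$

The digraph can be built in time polynomial in $n$ and the size of the system. Put

$$U=(r+2)\,q^2|\Gamma|\,k.$$

LEMMA 3.2. *If all labels are nonempty, then every arc lies on a cycle of length at most $k$. If the system is easy, then $\mathrm{OPT}_k\le U$. If every label has at least $p/r$ elements, then $\mathrm{LP}_k\le U$.*

*Proof.* In each region and sheet, number the $(p+1)q^2=qR$ connectors by pairs $(j,i)$ with $0\le j<q$ and $0\le i<R$. For each $t$, $\gamma$ and $j$, define a *service walk* that starts at $h^+_{t,\gamma}$. For $i=0,\dots,R-1$, it goes from $h^+$ to $h^-$ through connector $(j,i)$ of region $t$ and sheet $\gamma+i\psi_t$. It takes a short return between consecutive steps and a long return at the end.

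This walk is closed and has at most $4R+K=k$ arcs. The $q^2|\Gamma|$ service walks cover all arcs outside the gates. The tours of type 0 cover the gates of column 0 and all bypasses. The main arc of $z$ lies on one tour of each type in $X_z$. This proves the first claim.

For the second, take the service walks, the tours of type 0, and all tours of $r$ types that meet every label. For the third, give weight 1 to the service walks and the tours of type 0, and weight $r/p$ to every other tour. $\square$

## 4 Analysis

We first show that a short closed walk follows a few pieces of tours. There are then so few cheap solutions that, with high probability, none of them fits the random labels.

### 4.1 Short closed walks follow the tours

A walk changes region only by passing through a gate, and a gate of column $t$ leads from region $t-1$ to region $t$. A closed walk therefore passes through the columns in cyclic order, and through each column the same number $w$ of times. We call $w$ its number of *laps*. Its length is at least $wK$.

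Every passage through a gate is immediately preceded by a connector. The *trace* of a walk is the set of pairs $(z,a)$ such that it passes through the labeled gate $z$ immediately after a connector of type $a$. A trace has at most $w(q-1)$ pairs. If the walk covers the main arc of $z$, then its trace contains $(z,a)$ for some $a\in X_z$.

A *segment* is the set of pairs $(z,a)$ obtained from a run of consecutive labeled gates on one tour of type $a$. The family of segments does not depend on the labels. It has at most $q^5|\Gamma|$ members, including the empty segment.

LEMMA 4.1. *Suppose $\varphi$ is selective. For any labels, the trace of a closed walk of length at most $\beta K$ with $w$ laps is a union of at most $37\beta^4p^2w$ segments.*

*Proof.* If $w=0$ the trace is empty, so let $w\ge1$. The walk traverses at most $\beta$ of the paths of length $K$. Let $\Lambda_1$ and $\Lambda_2$ be the sets of values of $y_1$ and $y_2$ at the gates of column 0 that it passes. Let $\Lambda_3$ be the set of regions in which it uses a long return. Each of these sets has at most $\beta$ elements. Let $f_i$ and $\Lambda_i^*$ be given by selectivity.

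Add up, over the integers, the vectors by which gates and returns change the sheet along the walk. The sum is zero modulo $M$, and each coordinate has absolute value at most $\beta KR\Phi<M$. So the sum is zero.

Apply $f_1$ to the first block of this sum. Gates of column 0 contribute zero, and gates in odd columns contribute nonnegative amounts. Every contribution must therefore vanish, so $y_1\in\Lambda_1^*$ at every gate passed in an odd column. The second block shows in the same way that $y_2\in\Lambda_2^*$ at every gate passed in an even column. The third shows that every return used, short or long, lies in a region of $\Lambda_3^*$. Call these at most $2\beta$ regions *rough*.

A closed walk cannot visit a hub without using a return in that region. Thus it crosses each region that is not rough by a single connector. Let $(a,x)$ be the line of such a connector. If one of its two gates is in column 0, then $x\in\Lambda_1\times\Lambda_2$. Otherwise one gate is in an odd column and has $y_1=x_1$, and the other is in an even column and has $y_2=x_2$. In both cases the line belongs to

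$$\mathcal L=\{(a,x):0\le a\le p,\ x\in\Lambda_1^*\times\Lambda_2^*\},\qquad|\mathcal L|\le4\beta^2(p+1)\le8\beta^2p.$$

Call a passage through a gate *regular* if the gate is labeled, neither adjacent region is rough, and the connectors before and after the passage belong to the same line. There are $w$ passages through column 0 and at most $4\beta w$ next to rough regions. Any other irregular passage takes place over a point that lies on two lines of $\mathcal L$. There are at most $|\mathcal L|^2/2\le32\beta^4p^2$ such points, and the walk passes over each at most $w$ times. In total, at most $37\beta^4p^2w$ passages are irregular.

Cut the cyclic sequence of passages just after each irregular one. Within each piece, the connectors entering the gates are consecutive connectors of one tour, and only the last gate can be unlabeled. Each piece therefore contributes one segment. $\square$

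### 4.2 Counting the cheap covers

LEMMA 4.2. *If the system is hard, then with probability at least $9/10$ every cover of $G$ by closed walks of length at most $\beta k/2$ has total length greater than $(1-11\delta)\,U\ln k$.*

*Proof.* By Lemma 3.1 we may fix a selective $\varphi$, losing at most $2/q$ in probability. Let $g=(1-7\delta)\ln q$. Suppose that a cover by closed walks of length at most $\beta k/2\le\beta K$ has total length at most $grq^2|\Gamma|K$.

Its walks make at most $grq^2|\Gamma|$ laps in total. The union $T$ of their traces has at most $grZ$ pairs. By Lemma 4.1, it is a union of at most $37\beta^4p^2grq^2|\Gamma|$ segments. Call any set $T$ with these two properties a *candidate*.

The family of candidates does not depend on the labels. By (3.3) and the inequalities $\beta,r\le p$ and $p^{10}\le q^\delta$, the logarithm of its size is at most

$$37\beta^4p^2gr\,q^2|\Gamma|\ln(q^5|\Gamma|)=O(q^\delta\ln^3q)\cdot q^2|\Gamma|.\tag{4.4}$$

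Fix a candidate $T$, and let $J_z=\{a\in[p]:(z,a)\in T\}$. If $T$ comes from a cover, then $J_z$ meets $X_z$ for every labeled gate $z$. The average of $|J_z|$ is at most $gr$, so at least $\delta Z/2$ gates have $|J_z|\le(1+\delta)gr$. For each of them, (2.2) applied with $(1+\delta)g$ gives

$$\Pr[X_z\cap J_z=\emptyset]\ge\frac\delta4e^{-(1+3\delta)(1+\delta)g}\ge\frac\delta4q^{-1+2\delta}.$$

The labels are independent. Hence all the sets $J_z$ meet their labels with probability at most

$$\exp\Big(-\frac{\delta^2}8q^{-1+2\delta}Z\Big)\le\exp\Big(-\frac{\delta^2}{16}q^{2\delta}\cdot q^2|\Gamma|\Big).\tag{4.5}$$

By (4.4), (4.5) and the union bound, the probability that some candidate succeeds tends to zero as $p$ grows. Finally,

$$\frac{grq^2|\Gamma|K}{U}=\frac r{r+2}\cdot\frac{(1-7\delta)\ln q}{1+\delta}\ge\frac{(1-2\delta)(1-7\delta)}{(1+\delta)^2}\ln k\ge(1-11\delta)\ln k.\qquad\square$$

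### 4.3 Hardness of approximation

Combining the two sides of the gap gives our main result.

THEOREM 4.1. *There is an absolute constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all constants $\alpha\ge1$ and $0<\epsilon<1$ the directed bounded cycle cover problem has no $(\alpha,(1-\epsilon)\ln k)$-approximation, even on instances with $k\ge n^{c/\alpha^2}$. In particular, the best factor achievable with any constant stretch is $\Theta(\log n)$.*

*Proof.* Choose $\delta\le\epsilon/11$ and $\beta=\lceil2\alpha\rceil$. Given a system from Lemma 2.1, build $G$ with map (a). By (3.3), this takes polynomial time and $k\ge q\ge n^{1/(9C_0\alpha^2)}$.

If some label is empty, reject. Otherwise run the supposed algorithm. Accept if it returns a cover by cycles of length at most $\alpha k$ with total length at most $(1-\epsilon)U\ln k$. By Lemma 3.2, an easy system is accepted with probability at least $2/3$. By Lemma 4.2, a hard system is accepted with probability at most $1/10$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$.

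The upper bound in the last claim is the greedy factor $1+\ln k$, where we may assume $k\le n$. $\square$

The construction also permits the stretch to grow.

THEOREM 4.2. *For every fixed $0<\kappa<1$ there is $c_\kappa>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, the directed bounded cycle cover problem has no $(\alpha,\rho)$-approximation with*

$$\alpha=(\ln n)^\kappa,\qquad\rho=c_\kappa\max\Big\{\frac{\ln n}{\alpha^2},\ \sqrt{\frac{\ln n}\alpha}\Big\}.$$

*Proof.* Take $\delta=1/22$. The preceding test excludes the factor $\frac12\ln q$ whenever $\beta\ge2(\ln n)^\kappa$.

With map (b), choose the least integer $\beta$ with $\beta^{1-\kappa}\ge2(C_0\ln^2q)^\kappa$. Then (3.3) gives $\beta\ge2(\ln n)^\kappa$ and $\ln n=O((\ln q)^{2/(1-\kappa)})$. Hence $\ln q=\Omega((\ln n)^{(1-\kappa)/2})$, which is the second term.

The first term is larger only when $\kappa<1/3$. In that case use map (a) and the least $\beta$ with $\beta^{1-2\kappa}\ge2(C_0\ln q)^\kappa$. Again $\beta\ge2(\ln n)^\kappa$, and now $\ln q=\Omega((\ln n)^{1-2\kappa})$.

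In both cases $\beta$ and $\ln n$ are polylogarithmic in $p$. So $\beta\le p$ for large $p$, and the test runs in quasi-polynomial time. $\square$

## 5 Covering with longer cycles

We now show that the restriction $\kappa<1$ is necessary for a growing lower bound. The algorithm combines two standard tools, ball growing [1, 19] and the integrality of circulations.

Let $\eta=1/\lceil3/\epsilon\rceil$ and assume $k\le n$. Program (2.1) can be solved in polynomial time, since separation for its dual asks for a negative closed walk of at most $k$ arcs. Let $x$ be an optimal solution of polynomial support, and call a cycle *active* if $x_C>0$. For a set $B$ of arcs, let $\omega(B)$ be the sum of $|C|x_C$ over the active cycles that contain an arc of $B$.

ALGORITHM 5.1.

- While some arc $e$ is unmarked:
  - Let $B_0=\{e\}$, and let $B_{i+1}$ consist of the unmarked arcs that share an active cycle with an arc of $B_i$. Find the first $j$ with $\omega(B_{j+1})\le(1+\eta)\omega(B_j)$.
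  - Let $H$ be the union of the active cycles that meet $B_{j+1}$. Find a minimum length integral circulation in $H$ with value at least 1 on every arc of $B_{j+1}$, and split it into cycles.
  - Let $\Delta=2(j+2)k$. Output each cycle shorter than $\Delta/\eta$. Cut every other cycle into paths with between $\Delta/\eta$ and $2\Delta/\eta$ arcs, close each path by a shortest path, and output it.
  - Mark the arcs of $B_{j+1}$.

THEOREM 5.1. *For $0<\epsilon\le1$, Algorithm 5.1 finds in polynomial time a cover by cycles of length $O(\epsilon^{-2}k\log n)$ with total length at most $(1+\epsilon)\mathrm{LP}_k$.*

*Proof.* We have $\omega(B_0)\ge1$ and $\omega(B_i)\le\mathrm{LP}_k\le n^3$, so $j=O(\eta^{-1}\log n)$. Every vertex of $H$ is joined to $e$ by a chain of at most $j+2$ intersecting active cycles. All distances in $H$ are therefore at most $\Delta$. It follows that every output walk has length at most $3\Delta/\eta$, and that closing the paths increases the total length by a factor of at most $1+\eta$.

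The active cycles that meet $B_{j+1}$ form a feasible fractional circulation. The integral one thus has length at most $\omega(B_{j+1})\le(1+\eta)\omega(B_j)$. After the iteration, an active cycle that meets $B_j$ has no unmarked arc. So the values $\omega(B_j)$ from all iterations sum to at most $\mathrm{LP}_k$, and the total length is at most $(1+\eta)^2\mathrm{LP}_k\le(1+\epsilon)\mathrm{LP}_k$. $\square$

REMARK 1. *We have not determined the trade-off between constant and logarithmic stretch. In particular, we do not know whether every unbounded stretch allows a factor $o(\log n)$.*

## 6 Extensions

### 6.1 Length-constrained lane covering

In this problem we are given a complete digraph with lengths, a set of arcs called lanes, and bounds $k$ and $B$. We must cover the lanes, at minimum total length, by cycles with at most $k$ arcs and length at most $B$. The factor $1+\ln2$ of [15] assumes that the lengths are symmetric. The next theorem shows that this assumption is essential.

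THEOREM 6.1. *The lower bounds of Theorems 4.1 and 4.2 hold, under the same assumptions, for length-constrained lane covering with asymmetric lengths that satisfy the triangle inequality. They hold even if all lanes have length one, and the algorithm may use cycles of length $\alpha B$ with any number of arcs.*

*Proof.* Given $(G,k)$, let the lanes be the arcs of $G$, let $B=k$, and set $\ell_{uv}=\min\{\mathrm{dist}_G(u,v),\lceil\alpha k\rceil+1\}$. These lengths satisfy the triangle inequality, and the optimum is at most $\mathrm{OPT}_k$. A cycle of length at most $\alpha B$ uses no truncated distance. It therefore expands into a closed walk of $G$ that has the same length and contains its lanes. $\square$

### 6.2 Integrality gap

The construction also gives examples that need no complexity assumption.

THEOREM 6.2. *In each of the following cases there are arbitrarily large instances in which every cover by cycles of length at most $\alpha k$ has total length at least $\rho\,\mathrm{LP}_k$:*

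1. *$\alpha\ge1$ and $0<\epsilon<1$ are fixed, $\rho=(1-\epsilon)\ln k$, and $k\ge n^{c/\alpha^2}$;*
2. *$\alpha$ and $\rho$ are as in Theorem 4.2;*
3. *$\alpha=\Omega(\ln n/(\ln\ln n)^2)$ and $\rho=\Omega(\ln\ln n)$.*

*Proof.* Let $p=r^2$, and let $\mathcal D$ be uniform on the $r$-element subsets of $[p]$. If $|J|\le gr$ with $g=O(\ln r)$, then for large $r$,

$$\Pr[X\cap J=\emptyset]\ge\Big(1-\frac g{r-1}\Big)^r\ge e^{-(1+\delta)g}.$$

So the system is hard and Lemma 4.2 applies, while $\mathrm{LP}_k\le U$ by Lemma 3.2. The parameters of Theorems 4.1 and 4.2 give the first two cases.

For the third, use map (b) with $\delta=1/22$ and $\beta=p$. Then $n\ge2^p$ and $\ln n=O(p\ln^2p)$, so $\ln\ln n=\Theta(\ln p)$. We may take $\alpha=p/2$ and $\rho=\frac12\ln k$. $\square$

Together with Theorem 5.1, this determines the stretch needed for a constant integrality gap up to a factor $O((\ln\ln n)^2)$.

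## Appendix

**Proof of Lemma 2.1.** A label cover instance consists of a bipartite multigraph $(A,B,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment $\lambda:A\cup B\to\Sigma$ satisfies $e=ab$ if $\pi_e(\lambda(a))=\lambda(b)$. The value of the instance is the largest fraction of edges that one assignment satisfies.

Dinur and Steurer [7, Corollary 1.4] proved that, for every constant $c>0$, it is NP-hard to decide whether an instance of size $N$ with $|\Sigma|\le N$ has value 1 or at most $(\log N)^{-c}$. We take $c=3$. Instances of bounded size can be solved directly, so assume that $N$ is large.

Repeat every edge $N$ times. Identify $[p]$ with $E\times\Sigma$ and let $r=|E|$, so that $N\le r\le p\le N^3$. Put $m=1+1/\delta$, and sample $X$ as follows.

- Choose $b\in B$ with probability proportional to its degree.
- Independently for $i=1,\dots,m$, choose a uniform edge $e_i=a_ib$ at $b$, and then a uniform edge $f_i$ at $a_i$.
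- Choose a uniform function $h:\Sigma\to[m]$, and let
$$X=\{(f_i,\sigma):\ i\in[m],\ \pi_{e_i}(\sigma)\text{ is defined, and }h(\pi_{e_i}(\sigma))=i\}.$$

Each $e_i$ and each $f_i$ is uniform on $E$.

Suppose $\lambda$ satisfies all edges. Let $J$ contain $(f,\lambda(a))$ for every edge $f$, where $a$ is its endpoint in $A$. Then $|J|=r$. For $i=h(\lambda(b))$, the pair $(f_i,\lambda(a_i))$ lies in $X\cap J$. The system is easy.

Now suppose that the value is at most $(\log N)^{-3}$, and let $|J|\le gr$ with $1\le g\le(11/\delta)\ln p$. Write $J_f=\{\sigma:(f,\sigma)\in J\}$, $Y_i=\pi_{e_i}(J_{f_i})$, and $s=(1+\delta)mg=O(\log N)$. The expectation of $\sum_i|J_{f_i}|$ is at most $mg$. By Markov's inequality, the event $\mathcal E$ that this sum is at most $s$ has probability at least $\delta/2$.

We claim that for $i\ne j$,

$$\Pr[\mathcal E\text{ and }Y_i\cap Y_j\ne\emptyset]\le s^2(\log N)^{-3}.$$

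To see this, form a random assignment, independently at every vertex. At $a\in A$, choose a uniform edge $f$ at $a$ and assign a uniform element of $J_f$. At $b\in B$, choose a uniform edge $e'=a'b$, a uniform edge $f'$ at $a'$, and a uniform $\sigma'\in J_{f'}$, and assign $\pi_{e'}(\sigma')$. Use an arbitrary value when a list is empty or a projection is undefined.

For a uniform edge $e=ab$, the tuple $(e,f,e',f')$ has the distribution of $(e_i,f_i,e_j,f_j)$. If both lists have at most $s$ elements and their projections meet, then $e$ is satisfied with probability at least $s^{-2}$. The bound on the value proves the claim.

It follows that, with probability at least $\delta/2-m^2s^2(\log N)^{-3}\ge\delta/4$, the event $\mathcal E$ holds and the sets $Y_i$ are pairwise disjoint. We have $X\cap J=\emptyset$ exactly when $h$ avoids the value $i$ on $Y_i$ for every $i$. For disjoint sets of total size at most $s$, this has probability at least

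$$(1-1/m)^s\ge e^{-s/(m-1)}=e^{-(1+\delta)^2g}\ge e^{-(1+3\delta)g}.$$

This proves (2.2), so the system is hard. $\square$
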